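# Small Majorities in Quantum PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salmon, Strelchuk and Gur showed that a learner with access to a state-preparation circuit and its inverse can PAC learn any class of VC dimension $d$ with $\widetilde O(d/\sqrt\epsilon)$ calls. Their hypothesis is built by voting. We ask how many concepts such a learner has to combine. Classically, a majority of three is optimal.

We show that the quantum answer is five. A majority of five concepts can always be learnt with the optimal $O(d/\sqrt\epsilon)$ calls, whereas for some classes every rule that combines four needs $\Omega(d\log(1/\epsilon)/\sqrt\epsilon)$. The square root advantage itself appears at three. Two concepts give no advantage in the worst case, but a majority of three can be learnt with $O(\log(|\mathcal C|/\epsilon)/\sqrt\epsilon)$ calls. For fixed $d$, it can also be learnt with $\epsilon^{-1/2-o(1)}$ calls, however large the class $\mathcal C$ is.

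## 1 Introduction

In PAC learning [1], an unknown concept $c$ from a known class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ labels points drawn from an unknown distribution $\mathcal D$. An $(\epsilon,\delta)$-learner must, with probability at least $1-\delta$, return a hypothesis that disagrees with $c$ on mass at most $\epsilon$. For now, let $\delta$ be a small constant.

The classical cost depends on the form of the hypothesis. For a class of VC dimension $d$, returning a single concept takes $\Theta(d\log(1/\epsilon)/\epsilon)$ examples in the worst case [2, 3]. Hanneke [4] removed the logarithm with a large majority vote. Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [5] then showed that three voters are enough.

Bshouty and Jackson [6] introduced the quantum sample
$$|\psi_c\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x\;c(x)\rangle .$$
Copies of this state improve on the optimal classical bound by at most a constant factor [7]. Salmon, Strelchuk and Gur [8] instead gave the learner a circuit $Q_c$ that prepares it, together with $Q_c^\dagger$. Using an equivalence query algorithm [9], they obtained a learner making
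$$O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\log^9(1/\epsilon)\right)\tag{1}$$
calls, and they proved a lower bound of $\Omega(d/\sqrt\epsilon)$. Isogai, Yoshida and Murao [10] recently showed that the inverse is necessary, and list (1) as the known upper bound.

The hypothesis of [8] comes with no constant bound on the number of concepts inside it. Subsampling a vote does not supply one. Even a vote with a constant margin only reduces to $O(\log(1/\epsilon))$ voters, or to a number governed by the dual VC dimension [11]. Learners that return one concept have been studied with quantum samples [12, 13], but we know of no work on small votes in the circuit model.

Here we ask whether the quantum advantage needs a large vote and, if not, how small the vote can be. A *$k$-voter learner* returns $x\mapsto\varphi(h_1(x),\dots,h_k(x))$, where it chooses both $h_1,\dots,h_k\in\mathcal C$ and $\varphi:\{0,1\}^k\to\{0,1\}$.

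### 1.1 Our results

Our first two theorems show that the least number of voters for a generically optimal quantum learner is exactly five.

**Theorem 1.1.** *Every class of VC dimension $d$ has an $(\epsilon,\delta)$-learner that returns the majority of five concepts and makes*
$$O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\right)$$
*calls in expectation. It never makes more than $O((d+\log^2(1/\delta))/\sqrt\epsilon)$ calls.*

In particular, the factor $\log^9(1/\epsilon)$ in (1) disappears along with the large vote.

**Theorem 1.2.** *Let $d\ge2$, let $\delta\le1/2$ and let $\epsilon$ be smaller than an absolute constant. There is a class of VC dimension $d$ and size at most $\epsilon^{-d/2}$ for which every four-voter $(\epsilon,\delta)$-learner needs*
$$\Omega\left(\frac{d\log(1/\epsilon)}{\sqrt\epsilon}\right)$$
*calls. There is also a class of VC dimension $d$ for which two voters need $\Omega(d\log(1/\epsilon)/\epsilon)$ calls.*

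So two voters give no advantage in the worst case. A third changes the exponent from $1$ to $1/2$.

**Theorem 1.3.** *Fix $\delta>0$. Every class $\mathcal C$ of VC dimension $d$ has $(\epsilon,\delta)$-learners that return the majority of three concepts and make*

*(i) $O(\log(|\mathcal C|/\epsilon)/\sqrt\epsilon)$ calls;*

*(ii) $\epsilon^{-1/2-1/r}\,(2dr\log(1/\epsilon))^{O(r)}$ calls, for any integer $r\ge1$.*

Part (i) matches Theorem 1.2. Part (ii) does not depend on $|\mathcal C|$ or $|\mathcal X|$. For fixed $d$ it gives $\epsilon^{-1/2}\exp(O(\sqrt{L\log L}))$ calls, where $L=\lceil\log_2(1/\epsilon)\rceil$.

| Voters | Classical examples | Calls to $Q_c$ and $Q_c^\dagger$ |
|---|---|---|
| 1 or 2 | $\Theta(dL/\epsilon)$ | $\Theta(dL/\epsilon)$ |
| 3 or 4 | $\Theta(d/\epsilon)$ | $\Theta(dL/\sqrt\epsilon)$ among classes of size $\epsilon^{-O(d)}$; $\epsilon^{-1/2-o(1)}$ among all classes, for fixed $d$ |
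| 5 or more | $\Theta(d/\epsilon)$ | $\Theta(d/\sqrt\epsilon)$ |

*Table 1: Worst-case complexity in VC dimension $d\ge2$, for small constant $\delta$.*

### 1.2 Technical overview

For a distribution $\rho$ on concepts, let $w_\rho(z)$ be the fraction that are wrong on the example $z$. One random voter has expected error $\mathbb E[w_\rho]$. A majority of three has expected error at most $3\,\mathbb E[w_\rho^2]$, a multiple of the tandem loss of [14]. Our algorithms use quantum search to make higher moments of $w_\rho$ small, even though the first moment stays large.

For five voters, we let $\rho$ drift towards a concept consistent with the examples seen so far. This is a Frank–Wolfe flow [15] for $\mathbb E[w_\rho^5]$. Examples with large $w_\rho$ are rare and expensive to find. However, the set they form needs refreshing only occasionally, and the resulting costs form a convergent series. A fifth moment bound would by itself give nine voters. We reach five by training later distributions on the common mistakes of earlier ones, as in Schapire's boosting [16].

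For three voters there is no room for loss in the sampling step. We show that a Poisson sample with intensity $\lambda$ costs $O(\|\lambda\|_2)$ calls, with no logarithmic factor. This is a many-sample form of quantum rejection sampling [17] and an analogue of the mean estimator of [18]. We prove it with the catalyst method of Belovs and Yolcu [19]. Taking $\lambda$ proportional to $w_\rho$ and updating multiplicatively [20] gives Theorem 1.3(i).

To remove $\log|\mathcal C|$, one would like to pass to an $\epsilon$-cover of $\mathcal C$, but the usual construction takes at least $1/\epsilon$ examples. We instead keep a distribution on *cells*, which are sets of concepts. We refine the cells until they rarely contain a disagreement, using the averaging step from Haussler's packing bound [21]. This is similar in spirit to the averages of compressible types in [22]. The main difficulty is that later examples depend on the sample used for refining. We handle it by showing that few of those examples affect a typical cell.

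For the lower bound, concepts are points of $\mathbb F_q^d$ with $q\approx1/\sqrt\epsilon$, and examples are hyperplanes that miss the target. Four accurate voters must span a line through the target. A recording argument in the style of Zhandry [23] shows that finding such a line takes $\Omega(dq\log q)$ calls.

### 1.3 Open problems

For three voters and classes of unrestricted size, we determine the exponent of $\epsilon$ but not the lower order factors or the dependence on $d$. Does $O(d\log(1/\epsilon)/\sqrt\epsilon)$ hold for every class?

The five-voter learner only needs a routine that returns some consistent concept, whereas both three-voter learners inspect the whole class. We do not know whether this is necessary.

### 1.4 Organisation

Section 2 fixes notation, and Section 3 gives the sampling subroutines. Sections 4 and 5 treat five and three voters. Section 6 proves the lower bound, and Section 7 applies the results to juntas.

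## 2 Preliminaries

Throughout, $\mathcal X$ is finite, $d\ge1$ and $\epsilon,\delta\le1/2$. The oracle is any unitary with $Q_c|\mathrm{IN}\rangle=|\psi_c\rangle$ for a known state $|\mathrm{IN}\rangle$. Only calls to $Q_c$ and $Q_c^\dagger$ are counted. Since $Q_c$ is a circuit, we allow controlled calls, including in the lower bound.

Let $\mathcal Z=\mathcal X\times\{0,1\}$, and write $\mathcal D$ also for the law of $(X,c(X))$. For functions on $\mathcal Z$, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ are taken under $\mathcal D$.

**Definition 2.1.** The *error set* of $h$ is $E_h=\{(x,y):h(x)\ne y\}$. We say $h$ is *consistent* with $S\subseteq\mathcal Z$ if $S\cap E_h=\emptyset$. For a distribution $\rho$ on $\mathcal C$, let $w_\rho(z)=\mathbb P_{h\sim\rho}[z\in E_h]$.

The learner can compute $E_h$ and $w_\rho$ without any calls. For independent voters $h_i\sim\rho_i$, a union bound gives
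$$\mathbb E[\operatorname{err}\operatorname{Maj}(h_1,h_2,h_3)]\le\sum_{i<j}\|w_{\rho_i}w_{\rho_j}\|_1,\qquad \mathbb E[\operatorname{err}\operatorname{Maj}(h_1,\dots,h_5)]\le\sum_{i<j<k}\|w_{\rho_i}w_{\rho_j}w_{\rho_k}\|_1.\tag{2}$$

We use four known results.

- **Grover subroutine** [8, Theorem 3.2]. Given $A\subseteq\mathcal Z$ and $b\in(0,1]$, it makes $O(1/\sqrt b)$ calls and returns a correctly labelled example. If $\mathcal D(A)\ge b$, the example lies in $A$ with probability at least $0.09$. Conditional on lying in $A$, it has law $\mathcal D(\cdot\mid A)$.
- **Amplitude estimation** [24]. Given $f:\mathcal Z\to[0,1]$ and $b\in(0,1]$, with $O(\log(2/\beta)/\sqrt b)$ calls one can estimate $\|f\|_1$ to within $\frac14\max(\|f\|_1,b)$, except with probability $\beta$.
- **Net theorem** [2]. After $O(\gamma^{-1}(d\log(2/\gamma)+\log(2/\beta)))$ independent examples, every consistent concept has error at most $\gamma$, except with probability $\beta$.
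- **Counting labellings** [25, 26]. On $n$ points, a class of VC dimension at most $d$ induces $\nu\le(n+1)^d$ labellings. At most $d\nu$ unordered pairs of them differ in exactly one point.

## 3 Sampling subroutines

The first subroutine makes all future concepts accurate on a chosen set.

**Lemma 3.1.** *For $A\subseteq\mathcal Z$ and $0<\theta\le\mu$, there is a procedure $\mathrm{Clean}(A,\mu,\theta,\beta)$ that returns correctly labelled examples using*
$$O\left(\frac{\sqrt\mu}{\theta}\left[d\log\frac{2\mu}\theta+\log\frac2\beta\right]\right)$$
*calls, and no calls if $\theta\ge1$. If $\mathcal D(A)\le\mu$ then, except with probability $\beta$, every $h\in\mathcal C$ consistent with these examples has $\mathcal D(A\cap E_h)\le\theta$.*

*Proof.* Assume $\theta<1$. For each $b\in\{\theta,2\theta,4\theta,\dots\}$ with $b\le\min(\mu,1)$, run the Grover subroutine
$$N_b=\left\lceil K\frac b\theta\left(d\log\frac{2b}\theta+\log\frac2\beta\right)\right\rceil$$
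times, for a large constant $K$. The costs $N_b/\sqrt b$ grow geometrically, which gives the stated total.

If $\mathcal D(A)\le\theta$, there is nothing to prove. Otherwise some $b$ has $b\le\mathcal D(A)\le2b$. By a Chernoff bound, except with probability $\beta/2$ its runs give at least $0.04N_b$ independent examples from $\mathcal D(\cdot\mid A)$. Apply the net theorem with $\gamma=\theta/2b$. ∎

For $\lambda:\mathcal Z\to[0,\infty)$, let $\mathrm{Poi}(\lambda)$ be the random multiset in which the multiplicities of the examples $z$ are independent Poisson variables with means $\lambda(z)\mathcal D(z)$.

**Lemma 3.2.** *Given $\lambda$, $\Lambda\ge1$ and $\beta\in(0,1)$, there is a procedure that makes $O(\Lambda/\beta^2)$ calls and returns a multiset. If $\|\lambda\|_2\le\Lambda$, its law is within total variation distance $\beta$ of $\mathrm{Poi}(\lambda)$.*

*Proof.* First let $\psi$ range over a finite set of nonnegative unit vectors in $\mathbb R^{\mathcal Z}$ with $\sum_z\lambda(z)^2\psi_z^2\le\Lambda^2$. In this proof, a dot denotes the Euclidean inner product. Let $O_\psi$ be the reflection that fixes $(\psi,1)$ and negates its orthogonal complement. It costs two controlled calls.

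Let $\tau_\psi$ be the unit vector of square roots of the probabilities of the Poisson law for $\mathcal D(z)=\psi_z^2$. Then
$$\tau_\psi\cdot\tau_{\psi'}=e^{-\Delta},\qquad \Delta=\tfrac12\sum_z\lambda(z)(\psi_z-\psi'_z)^2 .$$
Replacing $\lambda$ by $s\lambda$ shows that each kernel $e^{-s\Delta}$ is positive semidefinite. Hence there are unit vectors $k_\psi$ with $k_\psi\cdot k_{\psi'}=\int_0^1e^{-s\Delta}\,ds$. Define
$$p_\psi=\frac{\sqrt\Lambda}2(\psi,1),\qquad n_\psi=\frac1{2\sqrt\Lambda}(-\lambda\psi,\ \psi\cdot\lambda\psi),\qquad v_\psi=(p_\psi+n_\psi)\otimes k_\psi .$$
As $n_\psi\perp p_\psi$, we have $O_\psi v_\psi=(p_\psi-n_\psi)\otimes k_\psi$ and $\|v_\psi\|^2\le\Lambda$. Moreover $2(p_\psi\cdot n_{\psi'}+n_\psi\cdot p_{\psi'})=\Delta$, so
$$v_\psi\cdot v_{\psi'}-O_\psi v_\psi\cdot O_{\psi'}v_{\psi'}=\Delta\int_0^1e^{-s\Delta}\,ds=1-\tau_\psi\cdot\tau_{\psi'} .$$
For a fixed unit vector $\xi$, the families $\xi\oplus O_\psi v_\psi$ and $\tau_\psi\oplus v_\psi$ therefore have the same Gram matrix. So a unitary $U$, independent of $\psi$, maps the first to the second.

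Take a direct sum of $J=\lceil16\Lambda/\beta^2\rceil$ slots, each holding $\xi/\sqrt J$, and one empty work slot. For $j=1,\dots,J$, apply $O_\psi$ to the work slot, and then apply $U$ to slot $j$ and the work slot.

Had the work slot held $v_\psi/\sqrt J$, each step would have restored it and left $\tau_\psi/\sqrt J$ in slot $j$. The actual final state is thus within $2\|v_\psi\|/\sqrt J\le\beta/2$ of $\bigoplus_j\tau_\psi/\sqrt J$. We measure it.

Finally, $J$ does not depend on the finite set. Taking that set to be a fine enough net covers every admissible $\psi$, with a further error of at most $\beta/2$. ∎

We use Poisson samples through the following observation.

**Lemma 3.3.** *Let $\pi$ be a measure of total mass at most $1$ on subsets of $\mathcal Z$. Draw $Y\sim\mathrm{Poi}(\lambda)$ and let $f'(z)=\pi\{A:z\in A,\ A\cap Y=\emptyset\}$. Then $\langle\lambda,f'\rangle\le1/\beta$, except with probability $\beta$.*

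*Proof.* A set with $\langle\lambda,1_A\rangle=a$ misses $Y$ with probability $e^{-a}$. Since $ae^{-a}\le1$, we have $\mathbb E\langle\lambda,f'\rangle\le1$. Apply Markov's inequality. ∎

## 4 Learning with five voters

We first make the fifth moment small. Let $t_*=\lceil\ln(1/\epsilon)\rceil$.

> **Algorithm 1**
>
> **Input:** $\epsilon,\delta$ and a set $S$ of correctly labelled examples.
> **Output:** A distribution on concepts consistent with $S$.
>
> 1. Let $\rho_0$ be a point mass on a consistent concept. Write $w_t=w_{\rho_t}$, and let time $t$ run from $0$ to $t_*$.
> 2. For each $j\ge2$, whenever $t<t_*$ is a multiple of $2^{-j}$, add to $S$ the output of
> $$\mathrm{Clean}\left(\{w_t\ge2^{-j}\},\ \ 2^{5j}e^{-t},\ \ 2^{4j-10}j^{-2}e^{-t},\ \ \delta\,4^{-j}2^{\lfloor t\rfloor-t_*}\right).$$
> 3. Between these times, fix a concept $h_t$ consistent with the current $S$. Evolve by $\dot\rho_t=[h_t]-\rho_t$, where $[h]$ is the point mass on $h$.
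> 4. Output $\rho_{t_*}$.

Only finitely many of the cleanings have third argument below $1$, so this is a finite procedure.

**Lemma 4.1.** *Algorithm 1 makes $O((d+\log(1/\delta))/\sqrt\epsilon)$ calls. Except with probability $\delta$, its output has $\|w_\rho\|_5^5\le\epsilon$.*

*Proof.* There are $2^j$ cleanings of index $j$ with $t_*-\lfloor t\rfloor=n$. By Lemma 3.1, the total cost is of order
$$\sum_{n\ge1}\sum_{j\ge2}2^j\cdot j^22^{-3j/2}e^{(t_*-n)/2}\,\big(dj+n+\log(1/\delta)\big)=O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\right).$$
The failure parameters sum to less than $\delta$. So suppose that every cleaning whose mass promise holds succeeds. We show by induction over the cleaning times that $\Phi_t:=\|w_t\|_5^5\le e^{-t}$. This is true at $t=0$. When it is true at time $t$, Markov's inequality gives the mass promises at time $t$.

Consider a time $s$ before which all promises have held. Fix $j$, and let $t\le s$ be the latest multiple of $2^{-j}$. Since $|\dot w|\le1$, the set $\{w_s>2^{1-j}\}$ is contained in $\{w_t\ge2^{-j}\}$, which has been cleaned. Also $w_s^4\le\sum_{j\ge2}2^{8-4j}\,1[w_s>2^{1-j}]$. Hence
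$$\langle w_s^4,1_{E_{h_s}}\rangle\le\sum_{j\ge2}2^{8-4j}\cdot2^{4j-10}j^{-2}e^{1/4-s}\le\tfrac12e^{-s}.$$
As $\dot w_s=1_{E_{h_s}}-w_s$, we get $\dot\Phi_s\le\frac52e^{-s}-5\Phi_s$. Integrating gives $e^{5s}\Phi_s\le1+\frac58(e^{4s}-1)\le e^{4s}$, up to and including the next cleaning time. ∎

**Lemma 4.2.** *With $O((d+\log(1/\delta))/\sqrt\epsilon)$ calls one can find $\rho_1,\dots,\rho_5$ such that, except with probability $O(\delta)$, we have $\|w_{\rho_i}w_{\rho_j}w_{\rho_k}\|_1=O(\epsilon)$ for all $i<j<k$.*

*Proof.* Construct the distributions in order with Algorithm 1, always passing on every example collected so far. For integers $a\ge1$, let $A_i^a=\{w_{\rho_i}>2^{-a}\}$. Directly after constructing $\rho_j$, run
$$\mathrm{Clean}\big(A_j^a,\ \epsilon2^{5a},\ \epsilon2^{2.6a},\ \delta2^{-a}\big)\qquad\text{for all }a\ge1,\tag{3}$$
$$\mathrm{Clean}\big(A_i^a\cap A_j^b,\ \epsilon2^{1.98(a+b)},\ \epsilon2^{0.995(a+b)},\ \delta2^{-a-b}\big)\qquad\text{for all }i<j\text{ and }a,b\ge1.\tag{4}$$
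The ratios $\sqrt\mu/\theta$ are $2^{-0.1a}/\sqrt\epsilon$ and $2^{-0.005(a+b)}/\sqrt\epsilon$. The other factors in Lemma 3.1 grow linearly in $a$ and $b$, so the costs sum to the claimed bound. The failure parameters sum to $O(\delta)$.

The mass promise in (3) follows from Lemma 4.1. For (4), note that $\rho_j$ was built after $A_i^a$ was cleaned. Therefore
$$\mathcal D(A_i^a\cap A_j^b)\le2^b\langle w_{\rho_j},1_{A_i^a}\rangle\le\epsilon2^{2.6a+b}.$$
The same mass is also at most $\epsilon2^{5b}$. The geometric mean of these two bounds, with weights $0.76$ and $0.24$, is $\epsilon2^{1.976a+1.96b}$. So the promise in (4) holds.

Finally, $w_{\rho_i}\le\sum_a2^{1-a}1_{A_i^a}$. For $k>j$, the cleanings (4) give
$$\|w_{\rho_i}w_{\rho_j}w_{\rho_k}\|_1\le\sum_{a,b\ge1}2^{2-a-b}\cdot\epsilon2^{0.995(a+b)}=O(\epsilon).\qquad∎$$

*Proof of Theorem 1.1.* Apply Lemma 4.2 with $\epsilon$ and $\delta$ scaled down by constants. By (2), except with probability $\delta/2$, the majority of independent voters $h_i\sim\rho_i$ has expected error at most $\epsilon/8$. It then has error at most $\epsilon/4$ with probability at least $1/2$.

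Draw up to $m=\lceil\log_2(4/\delta)\rceil$ such majorities. Estimate the error of each, with $b=\epsilon$ and $\beta=\delta/4m$. Return the first whose estimate is at most $\epsilon/2$, or the last if there is none.

Correct estimates accept errors up to $\epsilon/4$ and reject errors above $\epsilon$, so the total failure probability is at most $\delta$. Each trial costs $O(\log(1/\delta)/\sqrt\epsilon)$ calls, and the expected number of trials is $O(1)+\delta m=O(1)$. ∎

## 5 Learning with three voters

In this section constants may depend on $\delta$. By (2) and Markov's inequality, it suffices to find $\rho$ with $\|w_\rho\|_2^2=O(\epsilon)$, except with probability $\delta/2$, and then rescale $\epsilon$.

### 5.1 A bound in terms of the size of the class

Let $\beta=(\delta/18)^2$ and $R=\lceil\beta^{-1/2}\log_2(2|\mathcal C|^2/\epsilon)\rceil$.

> **Algorithm 2**
>
> **Input:** $\epsilon$.
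> **Output:** A distribution on $\mathcal C$.
>
> 1. Give each concept the weight $\pi_h=1/|\mathcal C|$. Repeat steps 2–4 for $R$ rounds.
> 2. Let $\rho$ be $\pi$ normalised. Estimate $s=\|w_\rho\|_2^2$ with parameters $b=\epsilon$ and $\beta$. Let $\hat s$ be the larger of the estimate and $\epsilon$.
> 3. Draw $Y$ by Lemma 3.2, with $\lambda=5w_\rho/(\beta\hat s)$ and $\Lambda=6/(\beta\sqrt\epsilon)$.
> 4. Divide by $4$ the weight of each concept that is inconsistent with $Y$.
> 5. Output the distribution $\rho$ of a uniformly random round.

*Proof of Theorem 1.3(i).* Each round costs $O(1/\sqrt\epsilon)$ calls. If the estimate is correct, then $s\le\frac43\hat s$, and so $\|\lambda\|_2\le\Lambda$. We can then couple $Y$ with an exact Poisson sample.

Call a round *faulty* if the estimate is wrong, the coupling fails, or the conclusion of Lemma 3.3 fails for the sets $E_h$ with $h\sim\rho$. Each round is faulty with probability at most $3\beta$. Except with probability $3\sqrt\beta$, there are thus at most $\sqrt\beta R$ faulty rounds. Assume this. The target loses weight only in faulty rounds, so the total weight is always at least $4^{-\sqrt\beta R}/|\mathcal C|$.

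The potential $\Phi=\|\sum_h\pi_h1_{E_h}\|_2^2$ starts at most $1$ and never increases. Consider a non-faulty round with $s>\epsilon$, so that $\hat s\le\frac54s$. Let $w'$ be $\sum_h\pi_h1_{E_h}$ after the round, divided by the total weight before it. Then $w'\le w_\rho$ and $w'\le\frac14w_\rho+f'$, with $f'$ as in Lemma 3.3. Hence
$$\|w'\|_2^2\le\langle w_\rho,w'\rangle\le s/4+\hat s/5\le s/2 .$$
Such a round therefore halves $\Phi$.

At the start of any round with $s>\epsilon$, we have $\Phi>\epsilon\,16^{-\sqrt\beta R}/|\mathcal C|^2$. Counting the faulty rounds as well, the number of rounds with $s>\epsilon$ is at most
$$\log_2(2|\mathcal C|^2/\epsilon)+5\sqrt\beta R\le6\sqrt\beta R .$$
So the output has $s\le\epsilon$, except with probability $9\sqrt\beta=\delta/2$. ∎

### 5.2 A bound in terms of the VC dimension

**Definition 5.1.** A *cell* is a nonempty set $F\subseteq\mathcal C$. Let
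$$\mathrm{Err}(F)=\bigcap_{h\in F}E_h,\qquad \mathrm{Dis}(F)=\Big(\bigcup_{h\in F}E_h\Big)\setminus\mathrm{Err}(F).$$
For a measure $\pi$ on cells, let $f_\pi(z)=\pi\{F:z\in\mathrm{Err}(F)\}$ and $u_\pi(z)=\pi\{F:z\in\mathrm{Dis}(F)\}$.

Write $F[S]$ for the set of members of $F$ consistent with $S$, and say $S$ *kills* $F$ if $F[S]=\emptyset$. The *$Z$-classes* of $F$ are obtained by grouping its members according to their errors on $Z$.

Choosing one concept from each cell turns a distribution $\pi$ on cells into a distribution $\rho$ with $w_\rho\le f_\pi+u_\pi$. We make $u_\pi$ small by passing to $Z$-classes, and we make $f_\pi$ small by killing cells.

**Lemma 5.2.** *Fix a cell $F$. Draw $Z\sim\mathrm{Poi}(\lambda)$, and let $G$ be a uniformly random $Z$-class of $F$. Then $\mathbb E\langle\lambda,1_{\mathrm{Dis}(G)}\rangle\le2d$.*

*Proof.* Let $\nu(Z)$ count the $Z$-classes. Exactly $\nu(Z+z)-\nu(Z)$ of them have $z\in\mathrm{Dis}(G)$, and $\nu(Z+z)\le2\nu(Z)$. So the expectation is at most
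$$2\,\mathbb E\sum_z\lambda(z)\mathcal D(z)\frac{\nu(Z+z)-\nu(Z)}{\nu(Z+z)}=2\,\mathbb E\sum_{z\in Z}\frac{\nu(Z)-\nu(Z-z)}{\nu(Z)} .$$
The equality is the identity $a\,\mathbb E[g(X+1)]=\mathbb E[Xg(X)]$ for a Poisson variable $X$ of mean $a$. The numerators on the right sum to the number of pairs of labellings that differ in one point. This is at most $d\,\nu(Z)$. ∎

We now set the parameters. Recall that $L=\lceil\log_2(1/\epsilon)\rceil$, and let $K$ be a large integer constant. Put
$$\sigma_i=\epsilon^{i/(2r)},\qquad B=(KdrL)^2,\qquad M=LB^r,\qquad\beta=\frac\delta{100M},\qquad N=\frac{2M}{\beta^2\epsilon},$$
$$t_i=\frac{16}{\beta\sigma_{i+1}^2},\qquad t_i'=\frac{2dt_i}\beta,\qquad m_i=\left\lceil\frac{2M\sigma_i}{\beta^2\sqrt\epsilon}\right\rceil,\qquad P_i=\left\lceil\frac1{\beta^2}\ln\frac{(N+1)^{m_i}}\beta\right\rceil .$$

> **Algorithm 3:** $\mathrm{Refine}_i(\pi)$
>
> **Input:** A level $0\le i\le r$ and a distribution $\pi$ on cells with $\|u_\pi\|_2\le\sigma_i$.
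> **Output:** Examples that kill at least half of $\pi$, unless the whole computation halts first.
>
> *If $i=r$:*
>
> 1. Set $\pi_0=\pi$. For $\ell=0,\dots,L-1$, draw $Y_\ell\sim\mathrm{Poi}(2^{\ell+1}f_{\pi_\ell}/\beta)$. Obtain $\pi_{\ell+1}$ by deleting the cells $F$ with $\mathrm{Err}(F)\cap Y_\ell\ne\emptyset$.
> 2. If $\pi_L$ has mass at least $1/2$, **halt** and output $\pi_L$ normalised. Otherwise return $\bigcup_\ell Y_\ell$.
>
> *If $i<r$:*
>
> 3. Draw independent $Z_1,\dots,Z_{P_i}\sim\mathrm{Poi}(t_i'u_\pi)$, and set $S=\emptyset$. Repeat steps 4–6 until $S$ kills at least half of $\pi$, and then return $S$. Abort if this needs more than $B$ iterations.
> 4. Define a measure on cells $G$ as follows. Draw $F\sim\pi$ and a uniform $p\in[P_i]$. If $F[S]\ne\emptyset$, let $G$ be a uniform $Z_p$-class of $F[S]$. This measure has mass above $1/2$.
> 5. Draw $Y\sim\mathrm{Poi}(t_iu_\pi)$ and delete the cells $G$ with $\mathrm{Dis}(G)\cap Y\ne\emptyset$. Abort if the deleted mass exceeds $1/4$. Otherwise normalise the rest to obtain $\pi'$.
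> 6. Add the output of $\mathrm{Refine}_{i+1}(\pi')$ to $S$.

We run $\mathrm{Refine}_0$ on the single cell $\mathcal C$. We first analyse it with exact Poisson samples, and stop the analysis at the first of the following *failures*:

- **(a)** in step 1, $\|f_{\pi_{\ell+1}}\|_2^2>2^{-\ell-1}$;
- **(b)** in step 3, $\sum_p|Z_p|>P_it_i'/\beta$;
- **(c)** step 5 aborts;
- **(d)** in step 5, $\|u_{\pi'}\|_2>\sigma_{i+1}$.

There are at most $M$ draws in step 1 over the whole run. Before any failure, each has an intensity $\lambda$ with
$$\max_z\lambda(z)\le\frac2{\beta\epsilon},\qquad\|\lambda\|_2\le\frac2{\beta\sqrt\epsilon}.\tag{5}$$

**Lemma 5.3.** *At any fixed position in the recursion, failures (a), (b) and (d) each have probability at most $\beta$, and failure (c) has probability at most $20\beta$.*

*Proof.* For (a), use $\|f_{\pi_{\ell+1}}\|_2^2\le\langle f_{\pi_\ell},f_{\pi_{\ell+1}}\rangle$ and Lemma 3.3. For (b), use Markov's inequality.

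For (d), let $u'$ be the function $u$ of the surviving measure before normalisation. Then $u'\le u_\pi$, because $G\subseteq F$ implies $\mathrm{Dis}(G)\subseteq\mathrm{Dis}(F)$. Also $u_{\pi'}\le4u'$. So, except with probability $\beta$, Lemma 3.3 gives
$$\|u_{\pi'}\|_2^2\le16\langle u_\pi,u'\rangle\le\frac{16}{\beta t_i}=\sigma_{i+1}^2 .$$

For (c), let $\gamma(F,Z)$ be the probability that a uniform $Z$-class of $F$ is deleted in step 5. For a fixed $F$, Lemma 5.2 gives
$$\mathbb E\,\gamma(F,Z_p)\le2d\,t_i/t_i'=\beta .$$
We need such a bound for $F[S]$, although $S$ depends on the $Z_p$.

By (5), every draw in step 1 can be realised by thinning its own independent pool $\mathrm{Poi}(2/(\beta\epsilon))$. Generate all $M$ pools at the start, and let $\mathcal U$ be their union. Then $S\subseteq\mathcal U$ throughout, and $|\mathcal U|\le N$ except with probability $\beta$.

Condition on pools with $|\mathcal U|\le N$ and on the history before step 3. The $Z_p$ are still independent Poisson samples. Call $F$ *unlucky* if some $S'\subseteq\mathcal U$ with $|S'|\le m_i$ and $F[S']\ne\emptyset$ has
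$$\frac1{P_i}\sum_p\gamma(F[S'],Z_p)>2\beta .$$
By Hoeffding's inequality, each $F$ is unlucky with probability at most $(N+1)^{m_i}e^{-2P_i\beta^2}\le\beta$.

Now drop the conditioning, and call $F$ *overloaded* if $|S\cap\mathrm{Dis}(F)|>m_i$. The $\pi$-mass of the overloaded cells is at most $m_i^{-1}\sum_{z\in S}u_\pi(z)$. The function $u_\pi$ is fixed before any member of $S$ is drawn. A draw of intensity $\lambda$ thus adds $\langle\lambda,u_\pi\rangle\le\sigma_i\|\lambda\|_2$ to the sum in expectation. By (5) and the choice of $m_i$, the overloaded cells have expected mass at most $\beta$.

If $F[S]\neq\emptyset$, then $F[S]=F[S\cap\mathrm{Dis}(F)]$. So a cell that is neither unlucky nor overloaded loses an expected fraction at most $2\beta$ of its mass. Adding the three exceptional contributions, the expected deleted mass is at most $5\beta$. Markov's inequality completes the proof. ∎

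**Lemma 5.4.** *If no failure occurs, the computation halts with a distribution $\pi$ satisfying $\|f_\pi+u_\pi\|_2\le4\sqrt\epsilon$.*

*Proof.* We first show that step 3 never aborts. Let $\nu_{F,p}$ count the $Z_p$-classes of $F[S]$, and let
$$\Xi=\mathbb E_{F\sim\pi,\,p}\ln(1+\nu_{F,p}).$$
In the absence of (b), we initially have $\Xi\le d\ln(2+P_it_i'/\beta)=O(d(L+r\log B))$.

A completed iteration kills half of $\pi'$, and hence mass at least $1/8$ of the measure in step 4. If $\nu\geq1$ classes are reduced to $\nu'$, then $\ln(1+\nu)-\ln(1+\nu')\ge(\nu-\nu')/(2\nu)$. So each completed iteration lowers $\Xi$ by at least $1/16$. For large $K$, fewer than $B$ iterations can be completed.

Exact Poisson samples are correctly labelled, so they never kill the cell $\mathcal C$, which contains $c$. Thus $\mathrm{Refine}_0$ cannot return, and the computation must halt in step 2. At that point $\|f_{\pi_L}\|_2\le\sqrt\epsilon$ and $\|u_{\pi_L}\|_2\le\sigma_r=\sqrt\epsilon$. Normalising at most doubles both. ∎

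*Proof of Theorem 1.3(ii).* Implement every draw by Lemma 3.2 with accuracy $\beta$. In step 3, make one draw of intensity $P_it_i'u_\pi$ and assign its points to the $Z_p$ uniformly at random. Before any failure, every intensity has norm at most
$$\max\left(\frac2{\beta\sqrt\epsilon},\ \max_iP_it_i'\sigma_i\right)\le\beta^{-O(1)}\max_i\frac{\sigma_i^2}{\sigma_{i+1}^2\sqrt\epsilon}=\beta^{-O(1)}\epsilon^{-1/2-1/r}.$$
We use this bound as $\Lambda$.

There are at most $M$ draws in step 1, $M$ executions of step 3, and $2M$ executions of step 5. The sampling errors and the failures in Lemma 5.3 together have probability at most $48M\beta<\delta/2$. Otherwise Lemma 5.4 gives $\rho$ with $\|w_\rho\|_2^2\le16\epsilon$. Since $1/\beta=(2drL)^{O(r)}$, the number of calls is as claimed. ∎

## 6 Lower bound for four voters

Let $q\geq e^8$ be a prime and let $N$ be a large integer. Let $\Omega$ be the set of triples $\omega=(a,b,s)\in\mathbb F_q^d\times\mathbb F_q\times\{0,1\}$. The domain is $\Omega\times[N]^2$, together with a dummy point $x_0$ that is always labelled $0$. For $v\in\mathbb F_q^d$, define
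$$c_v(a,b,s,j,k)=s\oplus1[a\cdot v=b].$$
In a shattered set, all the equations $a\cdot v=b$ can hold together, and each can fail alone. This forces the vectors $a$ to be linearly independent. Conversely, the coordinate vectors give a shattered set, so the VC dimension is $d$.

For a function $g:\Omega\times[N]\to[N]$, define $\mathcal D_{v,g}$ as follows. Choose $\omega$ uniformly subject to $a\cdot v\ne b$, choose $j$ uniformly, and set $k=g(\omega,j)$. The label under $c_v$ is then always $s$. The tag $k$ serves to hide the coherence between different $\omega$.

**Lemma 6.1.** *Every four-voter hypothesis determines a list of at most $2q$ points such that, if $v$ is not listed, its error under $\mathcal D_{v,g}$ is at least $1/(4q^2)$. For two voters, the same holds with error at least $1/(4q)$.*

*Proof.* Merge repeated voters. There are affine subspaces $H_0,H_1$, each empty, a point or a line, such that every voter lies in exactly one of them. Indeed, take $H_0$ to be a line containing the most voters, and $H_1$ to be the affine span of the rest. The list is $H_0\cup H_1$.

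Suppose $v$ is not listed. For $i\in\{0,1\}$, let $\mathcal E_i$ be the event that $s=i$ and the function $x\mapsto a\cdot x-b$ vanishes on $H_i$, but not at $v$ or at any voter outside $H_i$. A uniform affine function takes independent uniform values at affinely independent points. So each event has probability at least $\frac12q^{-2}(1-5/q)\ge1/(4q^2)$, and conditioning on $a\cdot v\ne b$ only increases this.

On both events, the voters in $H_0$ output $1$ and those in $H_1$ output $0$. The labels differ, so the hypothesis is wrong on one of the events. With two voters, each $H_i$ can be taken to be a point or empty, and $q^{-2}$ becomes $q^{-1}$. ∎

**Lemma 6.2.** *For $N$ large enough, there are oracles for the pairs $(c_v,\mathcal D_{v,g})$ with the following property. Suppose an algorithm makes $T$ calls and, for every $v$ and $g$, outputs a list of at most $2q$ points that contains $v$ with probability at least $1/2$. Then $T>\frac18d(q-1)\ln q$.*

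*Proof.* Suppose that $T\le\frac18d(q-1)\ln q$. Take $g$ uniformly at random, and purify it with one register $\mathbb C^N$ for each *site* $i=(\omega,j)$. Each register starts in the uniform state $|+\rangle$. Let $n_i=I-|+\rangle\langle+|_i$, and call the site *occupied* on the range of $n_i$.

For $f\in\mathbb R^\Omega$, define maps from the site registers to the query and site registers by
$$V[f]=\sum_{\omega,j,k}\frac{f(\omega)}{\sqrt N}\,|\omega,j,k\;\,s\rangle\otimes|k\rangle\langle k|_{(\omega,j)},\qquad W[f]=|x_0\;0\rangle\otimes I-V[f].$$
Then $V[f]^\dagger V[f']=(f\cdot f')I$. For a unit vector $f$, the operator $Q[f]=I-W[f]W[f]^\dagger$ is a self-inverse unitary that is block diagonal in $g$.

Let $f_0$ be the constant positive unit vector. Put $\kappa=(1-1/q)^{-1/2}$ and $\alpha_v(\omega)=\kappa\,1[a\cdot v\ne b]$. The block of $Q[\alpha_vf_0]$ indexed by $g$ maps $|x_0\;0\rangle$ to the quantum sample for $\mathcal D_{v,g}$. This is our oracle, up to a fixed unitary taking $|\mathrm{IN}\rangle$ to $|x_0\;0\rangle$. We compare it with $Q[f_0]$, which does not depend on $v$.

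Define $\Gamma_v=\prod_i(I-n_i+\alpha_v(\omega)n_i)$, where $i=(\omega,j)$. On states with at most $m$ occupied sites, it has norm at most $\kappa^m$. Write $\approx$ when two operators differ by $o(1)$ in norm on such states, for each fixed $m$, as $N\to\infty$. We claim that
$$\Gamma_vV[f]\approx V[\alpha_vf]\,\Gamma_v.\tag{6}$$
To see this, define $V^+[f]$ by replacing $|k\rangle\langle k|_i$ with $n_i|k\rangle\langle k|_i(I-n_i)$. This map always occupies one new site, so it satisfies (6) exactly. The omitted terms are $|k\rangle\langle k|_in_i$ and $(I-n_i)/N$. Different sites give orthogonal states of the query register. So, for a unit vector $\Psi$ with at most $m$ occupied sites,
$$\|(V[f]-V^+[f])\Psi\|^2\le\sum_{i=(\omega,j)}\frac{2f(\omega)^2}N\left(\|n_i\Psi\|^2+\frac1N\right)\le\frac{2(m+1)\|f\|^2}N .$$
This proves (6).

These maps change the number of occupied sites by at most one, so we may take products and adjoints in (6). Doing so gives
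$$Q[\alpha_vf_0]\,\Gamma_v\approx\Gamma_v\big(I-W[f_0]W[\alpha_v^2f_0]^\dagger\big)=\Gamma_vQ[f_0]+\Gamma_vW[f_0]V[\eta_v]^\dagger,\tag{7}$$
where $\eta_v=(\alpha_v^2-1)f_0$.

The events $a\cdot v=b$ are pairwise independent under the uniform law on $\Omega$. Hence the $\eta_v$ are orthogonal, with $\|\eta_v\|^2=1/(q-1)$. The maps $V[\eta_v]$ therefore have orthogonal ranges, and every unit vector $\Psi$ satisfies
$$\sum_v\|V[\eta_v]^\dagger\Psi\|^2\le\frac1{q-1}.\tag{8}$$

Defer all measurements. Let $\Psi_v$ and $\Psi$ be the final states under $Q[\alpha_vf_0]$ and $Q[f_0]$. At most $2T$ sites are ever occupied. The operator $\Gamma_v$ fixes the initial state and commutes with the algorithm's own operations, including the controls on its calls. Telescope (7) over the $T$ calls, using (8) and $\|W[f_0]\|=\sqrt2$. This gives
$$\Big(\sum_v\|\Psi_v-\Gamma_v\Psi\|^2\Big)^{1/2}\le\kappa^{2T}\,T\sqrt{2/(q-1)}+o(1),$$
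where the $o(1)$ is uniform over algorithms.

Let $\Pi_v$ project onto the outputs that list $v$. As $\sum_v\Pi_v\le2qI$, we have $\sum_v\|\Pi_v\Gamma_v\Psi\|^2\le2q\,\kappa^{4T}$. The success guarantee and the triangle inequality now give
$$\sqrt{q^d/2}\le\Big(\sum_v\|\Pi_v\Psi_v\|^2\Big)^{1/2}\le\kappa^{2T}\left(\sqrt{2q}+T\sqrt{2/(q-1)}\right)+o(1).$$

Put $y=\frac18d\ln q\ge2$. Then $\kappa^{2T}\le e^{T/(q-1)}\le q^{d/8}$, and the bracket is at most $\sqrt{2q}\,(1+y)$. Since $d\ge2$, we obtain
$$e^y\le q^{3d/8-1/2}\le2(1+y)+o(1).$$
This is false for $y\ge2$ and large $N$. ∎

*Proof of Theorem 1.2.* For four voters, choose a prime $q$ between $1/(8\sqrt\epsilon)$ and $1/(4\sqrt\epsilon)$. The class has size $q^d\le\epsilon^{-d/2}$. By Lemma 6.1, a hypothesis of error at most $\epsilon$ lists the target. Lemma 6.2 then gives the bound $\Omega(dq\log q)$. For two voters, choose $q$ between $1/(16\epsilon)$ and $1/(8\epsilon)$. ∎

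## 7 Application to learning $k$-juntas

The class of functions on $\{0,1\}^n$ that depend on at most $k$ bits satisfies $d\le\log_2|\mathcal C|\le2^k+k\log_2(en/k)$. The junta learner of [8] works for every distribution, but it does not promise a hypothesis that depends on $O(k)$ bits. A small majority does.

For fixed $\delta$ and every distribution, Theorem 1.1 returns a $5k$-junta using
$$O\left(\frac{2^k+k\log(en/k)}{\sqrt\epsilon}\right)$$
calls. Theorem 1.3(i) returns a $3k$-junta using an additional $O(\log(1/\epsilon)/\sqrt\epsilon)$ calls.

## References

[1] L. Valiant. A theory of the learnable. *Commun. ACM*, 1984.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[3] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[4] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

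[5] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.

[6] N. Bshouty and J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.*, 1998.

[7] S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR*, 2018.

[8] W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. arXiv:2309.10887.

[9] G. Głuch and R. Urbanke. Exponential separation between two learning models and adversarial robustness. *NeurIPS*, 2021.

[10] N. Isogai, S. Yoshida and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403.

[11] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

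[12] S. Arunachalam, A. Belovs, A. Childs, R. Kothari, A. Rosmanis and R. de Wolf. Quantum coupon collector. *TQC*, 2020.

[13] A. Nayak and P. Sinha. Proper vs improper quantum PAC learning. arXiv:2403.03295.

[14] A. Masegosa, S. Lorenzen, C. Igel and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

[15] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[16] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

[17] M. Ozols, M. Roetteler and J. Roland. Quantum rejection sampling. *ITCS*, 2012.

[18] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[19] A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

[20] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.

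[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[22] M. Bays, I. Kaplan and P. Simon. Density of compressible types and some consequences. Preprint, 2021.

[23] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

[24] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[25] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[26] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 1994.
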